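\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{A Note on the Concentration of the Test Error\\ of Interpolating Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that almost all of the linear classifiers that fit a large sample have nearly the same test error, as conjectured by Theisen, Klusowski and Mahoney. This holds for arbitrary features under a vanishing amount of label noise, and for arbitrary labels when the Gram matrix is well conditioned. The common value of the error may depend on the sample, and we show that this cannot be avoided.
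\end{abstract}

\section{Introduction}
The version space of a labelled sample is the set of classifiers that make no mistake on it (the interpolating classifiers). For linear classifiers on $d$ features it is a convex subset of the unit sphere. Given $n$ examples, let $R_n(\eps)$ be the fraction of its area on which the test error is at most $\eps$. PAC-Bayesian analysis bounds this fraction from below \cite{McAllester98,Herbrich04}, and statistical mechanics predicts that in simple teacher--student models it tends to a step function \cite{Seung92,Engel01}.

Theisen, Klusowski and Mahoney \cite{Theisen21} observed such a step for random features on image data, and analysed a model with equicorrelated examples. They conjectured \cite[Conjecture 1]{Theisen21} that for any feature map and data, subject to unspecified regularity conditions, $R_n$ converges almost surely to a step at a critical value $\eps^*$ when $n/d\to\alpha\in(0,1)$.

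The rigorous results that we know of concern particular data models. They include the random perceptron \cite{Shcherbina03}, where the Brunn--Minkowski inequality already plays a central part, and Bayes-optimal generalised linear models with independent features \cite{Barbier19}. Closest to the conjecture is a large deviation principle for the test error in two Gaussian models with small $\alpha$ \cite{Chen26}. There are also general decorrelation theorems for Gibbs measures, but these add planted observations \cite{Montanari08} or perturb the measure \cite{Barbier22}.

We prove that the step forms without assuming a model for the data. Either of two conditions is enough.
\begin{enumerate}
\item \emph{The labels carry noise at a rate $\eta$ with $\eta n\to\infty$} (Theorem~\ref{thm:noise}). The inputs, the features and the dimension are arbitrary, and the uniform measure may be replaced by any log-concave prior. In this generality the condition $\eta n\to\infty$ is also necessary.
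\item \emph{The smallest eigenvalue of the normalised Gram matrix stays away from zero} (Theorem~\ref{thm:gram}). The labels are arbitrary and may be noiseless.
\end{enumerate}
The bounds are strong enough to give almost sure convergence (Corollary~\ref{cor:main}). The step is located at the mean error of the version space, so the conjectured limit holds exactly when this mean converges. We show that, even under both conditions, it need not have a deterministic limit.

\section{Preliminaries}
\subsection{Definitions}
Logarithms are natural, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $C$ denotes an absolute constant that may change between appearances. We write $C(\cdot)$ for a constant that depends only on its arguments. The Kullback--Leibler divergence is used through the change of measure inequality
\begin{align}\label{eq:dv}
\E_Q F\le \KL(Q\|\nu)+\log \E_\nu e^{F}.
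\end{align}

We need the following facts about log-concavity \cite{Prekopa73,Borell74}. Marginals of a log-concave density are log-concave, and so are its restrictions to convex sets. A log-concave density is bounded, and continuous in the interior of its support. Weak limits of log-concave measures are log-concave, and a log-concave measure with nonsingular covariance has a log-concave density. Log-concave variables of unit variance have uniformly exponential tails about their means. Finally, if $(X_1,\dots,X_r)$ has a log-concave law and $b\in\R^r$, then
\begin{align}\label{eq:prekopa}
s\mapsto \PP(X_i>sb_i \text{ for all } i)\quad\text{is log-concave on }\R .
\end{align}

The Brascamp--Lieb inequality \cite{Brascamp76} states that under a density $e^{-W}$ with $\nabla^2W\succ0$,
\begin{align}\label{eq:bl}
\Var F\le \E\,\ip{\nabla F}{(\nabla^2W)^{-1}\nabla F}.
\end{align}
A standard consequence is that if $w$ is a standard Gaussian vector conditioned on a convex set, and $t=\ip{z}{w}$ with $\|z\|=1$, then
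\begin{align}\label{eq:subg}
\Var t\le1,\qquad \E e^{h(t-\E t)}\le e^{h^2/2}\quad(h\in\R).
\end{align}

We will also use an estimate for the mass of a thin slab.
\begin{lemma}\label{lem:slab}
Let $g$ be an integrable log-concave function on $\R$ with mass at least $\delta$ on each side of $0$. If $b>0$ and $\beta=g(0)b\le\delta/2$, then $|\int_0^b g-\beta|\le 2\beta^2/\delta$.
\end{lemma}
\begin{proof}
Let $G(x)=\int_{-\infty}^xg$. The function $g\circ G^{-1}$ is nonnegative on $(0,G(\infty))$, and it is concave because its derivative is $(\log g)'\circ G^{-1}$ (see \cite{Bobkov96}). The point $G(0)$ is at distance at least $\delta$ from both ends of this interval. Hence, for $x>0$ in the interior of the support,
\[
|g(x)-g(0)|\le g(0)\,\frac{G(x)-G(0)}{\delta}.
\]
The same holds beyond the support, where $G(x)-G(0)\ge\delta$. With $m=\int_0^bg$, integration gives $|m-\beta|\le\beta m/\delta$. Thus $m\le2\beta$, and the claim follows.
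\end{proof}

\subsection{The distribution of test errors}
An example is a pair $(x,y)$ with $y=\pm1$ and a nonzero feature vector $\phi(x)\in\R^d$. If the feature map is random, we condition on it. We represent the example by the unit vector $z=y\phi(x)/\|\phi(x)\|$, whose law is $P$. A weight vector $w$ classifies it correctly if $w$ lies in $A_z=\{w:\ip{z}{w}>0\}$, so the test error is
\[
\err(w)=P\{z:\ip{z}{w}\le0\}.
\]

The prior $\pi$ is any log-concave probability density on $\R^d$. Only the direction of $w$ matters, so the uniform prior on the sphere corresponds to $\pi=N(0,I)$. The von Mises--Fisher priors \cite{Fisher53}, with density proportional to $e^{\kappa\ip{\mu}{\theta}}$ on the sphere and $\|\mu\|=1$, are also covered when $0\le\kappa\le d$.\footnote{Take $\pi\propto e^{-N}$ with $N(w)=\|w\|\exp(-\kappa\ip{\mu}{w}/(d\|w\|))$. On a plane through the origin, $N$ has the polar form $\rho\,h(\vartheta)$ with $h=e^{-a\cos\vartheta}$ and $|a|\le1$. It is convex because $h+h''\ge0$.}

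A sample $S=(z_1,\dots,z_n)$ has version space $K_S=\bigcap_iA_{z_i}$, and is \emph{feasible} if $\pi(K_S)>0$. Its posterior $\pi_S=\pi(\cdot\mid K_S)$ is then log-concave. A subscript $S$ on a mean, variance or covariance refers to $\pi_S$. We write $S+z$ for the sample with $z$ appended and $S-i$ for the sample with $z_i$ deleted. Define
\begin{align*}
R_S(\eps)&=\pi_S(\err\le\eps), & \eps^*(S)&=\E_S\err,\\
V(S)&=\Var_S(\err), & c_S(z,v)&=\Cov_S(\one_{A_z},\one_{A_v}),
\end{align*}
with $V=c_S=0$ when $S$ is not feasible. By Fubini's theorem,
\begin{align}\label{eq:var}
V(S)=\int\Cov_S(\one_{A_z},1-\err)\,P(dz)=\iint c_S(z,v)\,P(dz)P(dv).
\end{align}
By Chebyshev's inequality, $R_S$ is close to a step whenever $V(S)$ is small:
\begin{align}\label{eq:cheb}
R_S(\eps^*(S)+t)-R_S(\eps^*(S)-t)\ge1-V(S)/t^2\qquad(t>0).
\end{align}

\section{Concentration of the Test Error}
\subsection{General Case}
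For $0<\eta\le1/2$, we call the data \emph{$(\eta,\xi)$-noisy} if $\eta\le\PP(y=1\mid x)\le1-\eta$ outside a set of inputs of probability at most $\xi$. Let $P_0$ be the part of $P$ that comes from the noisy inputs, and let $P_0^-$ be its image under $z\mapsto-z$. We will use only that
\begin{align}\label{eq:noise}
P_0\le P,\qquad P_0^-\le P/\eta,\qquad P_0\text{ has mass at least }1-\xi .
\end{align}

\begin{theorem}\label{thm:noise}
For every dimension, every log-concave prior and all $(\eta,\xi)$-noisy data, a sample $S\sim P^n$ satisfies
\begin{align}
\E\,V(S)&\le\xi+11\,(\eta n)^{-1/5},\label{eq:mean}\\
\PP\big(V(S)\ge\xi+\delta\big)&\le C(\delta)\,(\eta n)^{-2}\qquad\text{for every }\delta>0.\label{eq:tail}
\end{align}
\end{theorem}

The proof compares the version space with thin layers along its facets. Seen from any fixed direction, all but boundedly many of these layers resemble the whole version space. On the other hand, if a test point cuts the version space into two dissimilar parts, then the cut cannot resemble both of them. Label noise gives each part a chance of being the next version space, so such test points must be rare.

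For a feasible sample put $t_i=\ip{z_i}{w}$ and
\[
a_i=\lim_{s\downarrow0}\frac{\pi_S(t_i\le s)}{s},
\]
except that we set $a_i=0$ if $z_i$ occurs more than once in $S$. The limit exists and is finite because $t_i$ has a log-concave density. Our first lemma says that the rescaled margins $a_it_i$ are dominated by independent exponential variables.

\begin{lemma}\label{lem:dom}
For every set $I$ of indices and all $u_i\ge0$,
\[
\pi_S(a_it_i>u_i\text{ for all }i\in I)\le\exp\Big(-\sum_{i\in I}u_i\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $a_i>0$ for all $i\in I$. The $z_i$, $i\in I$, are then distinct, and no two are antipodal because $S$ is feasible. So each pair $(t_i,t_j)$ has a bounded density. Let $\psi(s)=\pi_S(a_it_i>su_i\text{ for all }i\in I)$. By Bonferroni's inequality, as $s\downarrow0$,
\begin{align*}
1-\psi(s)&\ge\sum_i\pi_S(a_it_i\le su_i)-\sum_{i<j}\pi_S(a_it_i\le su_i,\ a_jt_j\le su_j)\\
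&=s\sum_iu_i+o(s).
\end{align*}
Since $\psi(0)=1$, \eqref{eq:prekopa} gives $\psi(1)\le\psi(s)^{1/s}$ for $0<s<1$. Now let $s\downarrow0$.
\end{proof}

Let $v$ be a unit vector and $0<\tau\le1$. We say that the point $z_i$ of a feasible sample $S$ is \emph{$\tau$-sensitive to $v$ in $S$} if there are $u\ge\tau^2$ and a halfspace $E=\{w:\pm\ip{v}{w}>y\}$, $y\in\R$, such that
\begin{align}\label{eq:sens}
\pi_S\big(E\cap\{a_it_i\le u\}\big)\le(1-e^{-u})\big(\pi_S(E)-\tau\big).
\end{align}
In words, $E$ is under-represented near the $i$th facet. This property does not depend on the order of the sample, and it is preserved when $\tau$ decreases. An infeasible sample has no sensitive points.

\begin{lemma}\label{lem:count}
For every $S$ and $v$, at most $24\tau^{-5}$ points are $\tau$-sensitive to $v$ in $S$.
\end{lemma}
\begin{proof}
In \eqref{eq:sens} we must have $\pi_S(E)\ge\tau$. Move the threshold $y$ so as to round $\pi_S(E)$ down to a multiple of $\tau/2$. Then \eqref{eq:sens} holds with $\pi_S(E)-\tau/2$ on the right, and up to null sets there are at most $4/\tau$ possible halfspaces.

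Fix one such $E$, of mass $p$, and let $J$ be the set of indices that use it, with parameters $u_i\ge\tau^2$. Put
\[
B_i=\{a_it_i\le u_i\},\qquad q_i=1-e^{-u_i},\qquad N=\sum_{i\in J}\one_{B_i},\qquad q=\sum_{i\in J}q_i .
\]
For $h>0$ we expand a product with nonnegative coefficients, as in \cite{Panconesi97}:
\begin{align*}
\E_Se^{-hN}&=\E_S\prod_{i\in J}\big(e^{-h}+(1-e^{-h})\one_{B_i^c}\big)\\
&\le\prod_{i\in J}\big(1-(1-e^{-h})q_i\big) &&\text{(by Lemma~\ref{lem:dom})}\\
&\le\exp\big(-(h-h^2/2)\,q\big).
\end{align*}
The measure $Q=\pi_S(\cdot\mid E)$ has $\KL(Q\|\pi_S)=\log(1/p)$ and $\E_QN\le q(1-\tau/(2p))$. So \eqref{eq:dv}, applied with $F=-hN$ and $h=\tau/2$, gives
\[
\log\frac1p\ge q\Big(\frac{h\tau}{2p}-\frac{h^2}2\Big)\ge\frac{q\tau^2}{8p}.
\]
Hence $q\le3\tau^{-2}$. As $q_i\ge\tau^2/2$, we get $|J|\le6\tau^{-4}$. Summing over the halfspaces proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
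If $c_S(z,v)\ge\delta>0$, then for some sign $\omega$ the point $\omega z$ is $(\delta/4)$-sensitive to $v$ in $S+\omega z$.
\end{lemma}
\begin{proof}
Write $\nu=\pi_S$, $A=A_z$ and $p=\nu(A)$. For any event $E$,
\[
\Cov_S(\one_A,\one_E)=\nu(E\cap A)-p\,\nu(E)=(1-p)\,\nu(E)-\nu(E\setminus A).
\]
In particular $(1-p)\nu(A_v)\ge\delta$. By continuity there is $y<0$ for which $E=\{\ip{v}{w}>y\}$ has covariance exactly $\delta/2$ with $A$. Since $E\supset A_v$, both $\nu(E\cap A)$ and $\nu(E\setminus A)$ are at least $\delta/2$.

Let $g$ be the density of $\ip{z}{w}$ under $\nu$, and let $g_E$ be its density under the restriction of $\nu$ to $E$. Both are log-concave with mass at least $\delta/2$ on each side of $0$. Put $r=g_E(0)/g(0)\in[0,1]$. Since
\[
\nu(E\mid A)-\nu(E\mid A^c)=\frac{\delta}{2p(1-p)}\ge2\delta,
\]
there is a sign $\omega$ such that $\nu'=\pi_{S+\omega z}$ satisfies $|\nu'(E)-r|\ge\delta$.

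The point $\omega z$ does not occur in $S$, because $0<p<1$. Its coefficient in $S+\omega z$ is therefore $a=g(0)/\nu(A_{\omega z})$. Let $\tau=\delta/4$, $u=\tau^2$ and $B=\{0<a\ip{\omega z}{w}\le u\}$. This slab has width $b=u/a$, and $g(0)b=u\,\nu(A_{\omega z})\le\delta/4$. Applying Lemma~\ref{lem:slab} to $g$ and $g_E$ (reflected if $\omega=-1$), with $\delta/2$ in place of $\delta$, gives
\[
|\nu'(B)-u|\le\frac{4u^2}{\delta}=u\tau,\qquad|\nu'(B\cap E)-ru|\le u\tau .
\]
Take $E'=E$ if $r\le\nu'(E)-\delta$, and $E'=E^c$ otherwise. In both cases $\nu'(E')\ge\delta$ and
\begin{align*}
\nu'(B\cap E')&\le u\big(\nu'(E')-\delta+2\tau\big)=u\big(\nu'(E')-2\tau\big)\\
&\le(1-e^{-u})\big(\nu'(E')-\tau\big) &&\text{(as $1-e^{-u}\ge u-u^2/2$)}.
\end{align*}
This is \eqref{eq:sens}.
\end{proof}

These lemmas are enough for \eqref{eq:mean}. For \eqref{eq:tail} we need two sensitive points in succession. Part (b) of the next lemma will be used for the uniform prior. There, a sample is called \emph{$\lambda$-conditioned} if its Gram matrix $(\ip{z_i}{z_j})_{i,j}$ has no eigenvalue below $\lambda$.

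\begin{lemma}\label{lem:two}
Let $S$ be feasible, let $f:\R^d\to[0,1]$ be measurable, and let $v_1,\dots,v_k$ be distinct unit vectors with $\Cov_S(\one_{A_{v_i}},f)\ge\delta>0$ for all $i$.
\begin{enumerate}
\item[(a)] For a suitable $k=k(\delta)$, there are distinct $i,j,l$ and signs $\omega,\omega'$ such that $\omega v_i$ is $(1/k)$-sensitive to $v_l$ in $S+\omega v_i$, and $\omega'v_j$ is $(1/k)$-sensitive to $v_l$ in $S+\omega v_i+\omega'v_j$.
\item[(b)] Suppose that $\pi=N(0,I)$ and that $S+v_i+v_j$ is $\lambda$-conditioned for all $i\ne j$, where $\lambda>0$. For a suitable $k=k(\delta,\lambda)$, there are distinct $i,j,l$ with $c_S(v_i,v_l)\ge1/k$ and $c_{S+v_i}(v_j,v_l)\ge1/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (a), or (b), has a counterexample for every $k$. The dimension, the prior and the sample may all vary with $k$. Let $X^k_i=\ip{v_i}{w}/\sigma_i$, where $w\sim\pi_S$ and $\sigma_i^2=\Var_S\ip{v_i}{w}$. The covariance assumption gives $\delta\le\PP(X_i^k>0)\le1-\delta$, so $|\E X^k_i|\le\delta^{-1/2}$ by Chebyshev's inequality. For each $r$, the laws of all $r$-tuples of these variables therefore lie in a compact set.

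By Ramsey's theorem and a diagonal argument, we may pass to a subsequence of $k$, and to relabelled subfamilies of growing size, such that for each $r$ the laws of all increasing $r$-tuples converge to one limit. These limits define a sequence $(X_i)_{i\ge1}$ whose law is invariant under taking subsequences. By the theorem of de Finetti and Ryll-Nardzewski \cite[Theorem 1.1]{Kallenberg05}, it is conditionally i.i.d. Its finite-dimensional laws are log-concave, and second moments converge because of the exponential tails. In particular $X_1$ has unit variance and a density $g$, and probabilities of orthants converge.

Let $q$ be the conditional probability that $X_i>0$ in this mixture. The average of $r$ of the indicators $\one_{A_{v_i}}$ has covariance at least $\delta$ with $f$, and hence variance at least $4\delta^2$. Letting $k\to\infty$ and then $r\to\infty$ gives
\begin{align}\label{eq:varq}
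\lim_kc_S(v_i,v_j)=\Var q\ge4\delta^2\qquad(i\ne j).
\end{align}

\emph{Case 1: $X_1$ and $X_2$ are not almost surely equal.} Their correlation lies in $[0,1)$, so they have a bounded joint density. We claim that the events $\{X_2>0\}$ and $\{X_3>0\}$ have positive covariance given $X_1>0$.

This covariance is the variance of $q$ under its size-biased law. If it vanishes, then $q$ takes only two values $0$ and $q_0>0$, and $p_0=\PP(q=0)$ lies in $(0,1)$ by \eqref{eq:varq}. Let $\psi_r(s)=\PP(\max_{i\le r}X_i\le s)$. Then $\psi_r(0)\ge p_0$ and $\psi_r(0)\to p_0$. The event $X_1>0$ forces $q=q_0$, so as $s\downarrow0$,
\begin{align*}
\psi_r(s)-\psi_r(0)&\le r\,\PP(0<X_1\le s,\ X_2,\dots,X_r\le0)+O(s^2)\\
&=r(1-q_0)^{r-1}g(0)\,s+o(s).
\end{align*}
As $\psi_r$ is log-concave,
\[
\log\psi_r(r)\le\log\psi_r(0)+r^2(1-q_0)^{r-1}g(0)/p_0\longrightarrow\log p_0<0 .
\]
But $\psi_r(r)\ge1-\E X_1^2/r\to1$. This contradiction proves the claim, and the same argument applied to $(-X_i)$ proves it given $X_1<0$.

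So $c_S(v_1,v_3)$, $c_{S+v_1}(v_2,v_3)$ and $c_{S+(-v_1)}(v_2,v_3)$ all have positive limits. For large $k$ the conclusion of (b) holds, and two applications of Lemma~\ref{lem:step} give the conclusion of (a). This is a contradiction.

\emph{Case 2: all the $X_i$ are almost surely equal.} This cannot occur in (b). There, the component of $w$ orthogonal to the span of $S$ is an independent standard Gaussian, so
\[
\Var(X_1^k-X_2^k)\ge\operatorname{dist}\Big(\frac{v_1}{\sigma_1}-\frac{v_2}{\sigma_2},\operatorname{span}S\Big)^2\ge\lambda(\sigma_1^{-2}+\sigma_2^{-2})\ge2\lambda,
\]
where the last step uses \eqref{eq:subg}.

In (a), for large $k$, \eqref{eq:varq} and Lemma~\ref{lem:step} give each of $v_1,v_2,v_3$ a sign with which it is $(1/k)$-sensitive to $v_4$ when added to $S$. Two of these signs agree. After relabelling, passing to a subsequence and, if necessary, negating all the $v_i$, we may assume that $v_1$ and $v_2$ both have the sign $+$.

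Let $S'=S+v_1+v_2$. Neither new point is repeated in $S'$; let $a_1,a_2$ be their coefficients. The function $\psi(s)=\PP(X^k_1>s,X^k_2>s)$ is log-concave, and a union bound gives $\psi(s)/\psi(0)\ge1-(a_1\sigma_1+a_2\sigma_2)s-o(s)$ as $s\downarrow0$. Hence
\[
a_1\sigma_1+a_2\sigma_2\ge\log\frac{\psi(-1)}{\psi(0)}\longrightarrow\log\frac{\PP(X_1>-1)}{\PP(X_1>0)}>0 .
\]
So there is $c>0$ such that, for large $k$, some $j\in\{1,2\}$ has $a_j\sigma_j\ge c$. Let $x_0>0$ be the median of $X_1$ given $X_1>0$, and put $u=cx_0/2$ and $E=\{X_4^k>x_0\}$. Then $\pi_{S'}(E)\to1/2$, while
\[
\pi_{S'}\big(E\cap\{a_j\ip{v_j}{w}\le u\}\big)\le\pi_{S'}\big(X^k_4>x_0,\ X_j^k\le x_0/2\big)\longrightarrow0 .
\]
Thus $v_j$ is $(1/k)$-sensitive to $v_4$ in $S'$ for large $k$. The conclusion of (a) holds with $i=3-j$ and $l=4$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
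We use backwards analysis \cite{Seidel93}. Fix $v$. By Lemma~\ref{lem:count} and exchangeability, the last of $n+1$ independent draws from $P$ is $\tau$-sensitive to $v$ with probability at most $24\tau^{-5}/(n+1)$. By Lemma~\ref{lem:step} and \eqref{eq:noise},
\[
(P^n\otimes P_0)\{(S,z):c_S(z,v)\ge\delta\}\le\Big(1+\frac1\eta\Big)\frac{24\,(4/\delta)^5}{n+1}\le\frac{49152}{\eta n\,\delta^5}.
\]
Substituting into \eqref{eq:var} gives
\[
\E V(S)\le\xi+\int_0^\infty\min\Big\{1,\frac{49152}{\eta n\,\delta^5}\Big\}\,d\delta\le\xi+11\,(\eta n)^{-1/5}.
\]

For \eqref{eq:tail} it is enough to treat the event $V(S)\ge\xi+2\delta$. Let $k=k(\delta)$ be as in Lemma~\ref{lem:two}(a), and let
\begin{align}\label{eq:Z}
Z_S=\{z:\Cov_S(\one_{A_z},1-\err)\ge\delta\}.
\end{align}
On this event $P_0(Z_S)\ge\delta$, by \eqref{eq:var}. Except with probability $(2k/\delta)e^{-\delta n/(2k)}$, every atom of $P$ of mass at least $\delta/(2k)$ occurs in $S$, and so lies outside $Z_S$. In that case the $k$-tuples of distinct points of $Z_S$ have $P_0^k$-measure at least $(\delta/2)^k$, and each of them satisfies the conclusion of Lemma~\ref{lem:two}(a).

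Now fix $i,j,l,\omega,\omega'$ and the value of $v_l$, and put $M=24k^5$. By \eqref{eq:noise}, the image of $P^n\otimes P_0^2$ under $(S,v_i,v_j)\mapsto S+\omega v_i+\omega'v_j$ is at most $\eta^{-2}P^{n+2}$. Given the unordered collection of $n+2$ points, Lemma~\ref{lem:count} leaves at most $M$ choices for a sensitive last point. Once that point is deleted, there are at most $M$ choices for a sensitive point before it. A union bound over the indices and signs gives
\[
\PP\big(V(S)\ge\xi+2\delta\big)\le\frac{2k}{\delta}e^{-\delta n/(2k)}+\Big(\frac2\delta\Big)^k\frac{4k^3M^2}{\eta^2(n+1)(n+2)},
\]
which is at most $C(\delta)(\eta n)^{-2}$.
\end{proof}

When labels are flipped at a constant rate $\eta$, the quantity $\eta n$ is the expected number of flipped labels in the sample. Theorem~\ref{thm:noise} says that concentration sets in as soon as this number diverges, however slowly. A bounded number is not enough.

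\begin{proposition}\label{prop:sharp}
If $\eta_nn$ is bounded, then there are log-concave priors and $(\eta_n,0)$-noisy data for which $\liminf_n\PP(V(S)\ge0.03)>0$.
\end{proposition}
\begin{proof}
Let $D=n^3$, and let $w=(w_0,\dots,w_D)$ have independent coordinates. The density of $w_0$ is proportional to $e^{nw_0}$ on $[0,1]$, and the other coordinates are standard exponential. The feature vector is $e_J-e_0$ with $J$ uniform on $\{1,\dots,D\}$, and the label $+1$ is flipped with probability $\eta_n$.

With probability bounded away from zero, the sample has distinct indices and no flipped label. Each constraint $w_j>w_0$ then multiplies the density of $w_0$ by $e^{-w_0}$, so $w_0$ is uniform under $\pi_S$. Moreover
\[
\E_S[\err\mid w_0]=\eta_n+(1-2\eta_n)(1-n/D)(1-e^{-w_0}).
\]
The variance of this expression is a lower bound for $V(S)$, and it tends to $(1-e^{-2})/2-(1-e^{-1})^2>0.032$.
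\end{proof}

\subsection*{Special case: uniform prior}
For the uniform prior, label noise can be replaced by a condition on the features that is natural when $n<d$. Fix $0<\lambda\le1$, and let $\zeta$ be the probability that $n+3$ independent draws from $P$ are not $\lambda$-conditioned. This probability does not depend on the labels.

For example, features with independent uniform $\pm1$ coordinates and $n/d\to\alpha<1$ give a constant $\lambda$ and an exponentially small $\zeta$ \cite{Rudelson09}. This remains true after appending any further features whose norm is at most a constant multiple of $\sqrt d$, however strongly correlated they are. The equicorrelated Gram matrices of \cite{Theisen21}, with correlation $\rho<1$, have $\lambda=1-\rho$.

\begin{theorem}\label{thm:gram}
For the uniform prior and every $P$, a sample $S\sim P^n$ satisfies
\[
\E\,V(S)\le\zeta+Cn^{-\lambda/34},\qquad\PP\big(V(S)\ge\delta\big)\le C(\delta,\lambda)\,(\zeta+n^{-2})\quad\text{for every }\delta>0 .
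\]
\end{theorem}

\begin{proof}
Take $\pi=N(0,I)$. We first show that for any sample $S$, of any size, such that $S+v$ is $\lambda$-conditioned, and any $0<\tau\le1$,
\begin{align}\label{eq:count2}
J=\{i:c_{S-i}(z_i,v)\ge\tau\}\quad\text{has}\quad|J|\le M(\tau):=C(2/\tau)^{34/\lambda}.
\end{align}

Let $\sigma^2=\lambda/2$ and $Y=\ip{v}{w}$. Under the prior, the vector of all the $t_i$ and $Y$ is Gaussian with covariance at least $\lambda I$. On an enlarged space we may therefore write $t_i=\sigma(x_i+N_i)$, where $(x,Y)$ is a nondegenerate Gaussian vector and the $N_i$ are standard normal, independent of it and of each other. Conditioning on $t_i>0$ multiplies the density of $(x,Y)$ by $\Phi(x_i)$, up to normalisation. Put
\[
r(x)=\frac1{\Phi(x)},\qquad r_L(x)=r(\max\{x,-L\}),\qquad L^2=\frac{16}{\lambda}\log\frac2\tau,
\]
and $F=\pi_S(Y>0)-\one_{\{Y>0\}}$. Let $i\in J$ and $p=\pi_{S-i}(t_i>0)$, so that $p\ge\tau$. The law of $(x,Y)$ under $\pi_{S-i}$ has density $p\,r(x_i)$ with respect to its law under $\pi_S$. Also $c_{S-i}(z_i,v)=p\,\E_{S-i}F$. Hence
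\begin{align*}
\tau\le\E_{S-i}F&=p\,\E_S[r(x_i)F]\\
&\le p\,\E_S[r_L(x_i)F]+\pi_{S-i}(x_i<-L) &&\text{(as $|F|\le1$)}.
\end{align*}
Under $\pi_{S-i}$ the variable $N_i$ is still symmetric and independent of $x_i$. Applying \eqref{eq:subg} to the difference of two independent copies of $t_i$ gives $p\,\pi_{S-i}(t_i<-s)\le e^{-s^2/4}$. So
\[
\pi_{S-i}(x_i<-L)\le2\,\pi_{S-i}(t_i<-\sigma L)\le\frac2\tau e^{-\sigma^2L^2/4}=\frac\tau2,
\]
and therefore $\E_S[r_L(x_i)F]\ge\tau/2$.

Under $\pi_S$, the negative log-density of $x$ has Hessian at least $\operatorname{diag}(U''(x_i))$, where $U=-\log\Phi$. Since $\E_SF=0$ and $\E_SF^2\le1/4$,
\begin{align*}
\tau^2|J|^2&\le\Var_S\Big(\sum_{i\in J}r_L(x_i)\Big) &&\text{(by Cauchy--Schwarz)}\\
&\le|J|\sup_{x\ge-L}\frac{r'(x)^2}{U''(x)} &&\text{(by \eqref{eq:bl})}.
\end{align*}
With $m=\varphi/\Phi$, the last ratio equals $r^2m/(m+x)$. For $x\ge-L$, the usual bounds on Mills' ratio give
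\[
r\le C(1+L)e^{L^2/2},\qquad m\le1+L,\qquad m+x\ge\frac1{C(1+L)} .
\]
The supremum is thus at most $Ce^{2L^2}=C(2/\tau)^{32/\lambda}$, which proves \eqref{eq:count2}.

Now let $S$, $z$ and $v$ be independent draws from $P^n$, $P$ and $P$. By exchangeability, the probability that $S+z+v$ is $\lambda$-conditioned and $c_S(z,v)\ge\tau$ is at most $M(\tau)/(n+1)$. Subsamples of a $\lambda$-conditioned sample are $\lambda$-conditioned, so \eqref{eq:var} gives
\[
\E V(S)\le\zeta+\int_0^1\min\{1,M(\tau)/n\}\,d\tau\le\zeta+Cn^{-\lambda/34}.
\]

For the second bound, let $k=k(\delta,\lambda)$ be as in Lemma~\ref{lem:two}(b), and draw $v_1,\dots,v_k$ independently from $P$. If $V(S)\ge2\delta$, then all of them fall in the set $Z_S$ of \eqref{eq:Z} with probability at least $\delta^k$. In that case either some $S+v_i+v_j+v_l$ with distinct indices is not $\lambda$-conditioned, or all of these samples are and the conclusion of Lemma~\ref{lem:two}(b) holds. We bound the probability of the latter by applying \eqref{eq:count2} twice, first to the last of the $n+2$ points of $S+v_i+v_j$ and then to the one before it. This gives
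\[
\delta^k\,\PP\big(V(S)\ge2\delta\big)\le k^3\zeta+\frac{k^3M(1/k)^2}{(n+1)(n+2)} .\qedhere
\]
\end{proof}

We now return to the conjecture. Consider any sequence of problems indexed by the sample size, with samples $S_n$ defined on one probability space. Write $R_n=R_{S_n}$ and $\eps_n^*=\eps^*(S_n)$. Limits are taken along those $n$ for which the sample can be interpolated.

\begin{corollary}\label{cor:main}
Take the uniform prior, and suppose that either
\begin{enumerate}
\item[(i)] the data are $(\eta_n,\xi_n)$-noisy, with $\xi_n\to0$ and $\sum_n(\eta_nn)^{-2}<\infty$; or
\item[(ii)] $\sum_n\zeta_n<\infty$ for some fixed $\lambda>0$.
\end{enumerate}
Then almost surely, for every $t>0$,
\[
R_n(\eps^*_n-t)\to0\qquad\text{and}\qquad R_n(\eps^*_n+t)\to1 .
\]
In particular, almost surely, $R_n(\eps)\to\one\{\eps\ge\eps^*\}$ for all $\eps\ne\eps^*$ if and only if $\eps_n^*\to\eps^*$.
\end{corollary}
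\begin{proof}
Theorems~\ref{thm:noise} and~\ref{thm:gram} and the Borel--Cantelli lemma give $V(S_n)\to0$ almost surely, and we apply \eqref{eq:cheb}. For the ``only if'' direction, note that weak convergence of laws on $[0,1]$ implies convergence of their means.
\end{proof}

Condition (i) holds, with $\eta_n=n^{-1/4}$ for large $n$, for every fixed data distribution such that $0<\PP(y=1\mid x)<1$ almost surely. The feature maps may then be anything at all, including the random ReLU features of \cite{Theisen21}. It also holds for the Gaussian mixtures studied there, at any fixed signal-to-noise ratio and with any nonsingular covariance, since the law of the log-odds then does not depend on the dimension.

Finally, the critical value has to be allowed to depend on the sample. A bounded number of rare examples can move it.

\begin{proposition}\label{prop:random}
For every $\alpha\in(0,1)$ there is a sequence of problems with the uniform prior and $n/d\to\alpha$, satisfying both (i) and (ii), in which each of the events $\eps_n^*\le0.41$ and $\eps_n^*\ge0.45$ has probability bounded away from zero for large $n$.
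\end{proposition}
\begin{proof}
Let $\lambda_0=(1-\sqrt\alpha)^2/2$ and $\eta=\lambda_0/400$, and let $\theta$ be uniform on the unit sphere of $\R^{d-1}$. With probability $1-1/n$ the feature vector is $(10/\sqrt n,\theta)$ and the label is $-1$ with probability $\eta$. Otherwise the example is \emph{rare}: its feature vector is $(1,\theta)$ and its label is a fair coin. Condition (i) clearly holds.

Absorbing the label into $\theta$, the unnormalised signed examples are $\bar z=(10y/\sqrt n,\theta)$ or $\bar z=(y,\theta)$, and $\|\bar z\|^2\le2$ for $n\ge100$. Except with exponentially small probability, the Gram matrix of $n+3$ copies of $\theta$ is at least $\lambda_0I$ \cite{Davidson01}. So (ii) holds with $\lambda=\lambda_0/2$.

With probability $1/e-o(1)$ the Gram bound holds, no example is rare, and at most $2\eta n$ labels are negative. There is then a vector $\tilde w$ with $\ip{\tilde w}{\theta_i}=8\cdot\one\{y_i=-1\}$ for all $i$ and $\|\tilde w\|^2\le128\eta n/\lambda_0$. The vector $w^*=(0.4\sqrt n,\tilde w)$ satisfies $\ip{w^*}{\bar z_i}=4$ and $\|w^*\|^2\le0.48n$. Hence $K_S$ contains $w^*+B$, where $B=\{w:|\ip{w}{\bar z_i}|<4\text{ for all }i\}$. By the symmetry of $B$, and by \v{S}id\'ak's inequality \cite{Sidak67} that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures,
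\[
\pi(K_S)\ge e^{-\|w^*\|^2/2}\,\pi(B)\ge e^{-0.24n}\,0.99^n\ge0.7^n .
\]
On the other hand $\E\,\pi(K_S\cap\{\err>0.4\})\le0.6^n$, so this measure is at most $0.65^n$ with probability $1-o(1)$. Together these give $\eps_n^*\le0.4+o(1)$.

Now fix $m$. With probability bounded away from zero, the sample contains $m$ rare examples of each label, and each of these two groups has $\|\sum_j\theta_j\|^2\le2m$. Let $w=(w_0,\tilde w)\in K_S$. Summing the constraints in the group whose label is opposite to the sign of $w_0$ gives $|w_0|\le\|\tilde w\|\sqrt{2/m}$. A test example that is not rare is misclassified whenever $\ip{\tilde w}{\theta}\le-10|w_0|/\sqrt n$. So, uniformly over $K_S$,
\[
\err(w)\ge\Phi\big(-10\sqrt{2/(m\alpha)}\big)-o(1),
\]
which exceeds $0.45$ when $m$ is large.
\end{proof}

\section{Conclusions}
The test error is nearly constant over the version space of a large sample, for every feature map, once the labels carry a trace of noise or the Gram matrix is well conditioned. This establishes the concentration conjectured in \cite{Theisen21}, around a critical value that in general depends on the sample. We do not expect our exponents to be optimal, and we have not decided whether concentration can fail under the uniform prior when the labels are noiseless and the Gram matrix is ill conditioned.

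\begin{thebibliography}{99}
\small
\bibitem{Barbier19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA}, 116:5451--5460, 2019.
\bibitem{Barbier22} J.~Barbier, D.~Panchenko and M.~S\'aenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. \emph{Information and Inference}, 11, 2022.
\bibitem{Bobkov96} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24:35--48, 1996.
\bibitem{Borell74} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.
\bibitem{Brascamp76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
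\bibitem{Chen26} A.~Y. Chen and A.~El~Alaoui. How abundant are good interpolators? Preprint, 2026.
\bibitem{Davidson01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.
\bibitem{Engel01} A.~Engel and C.~Van~den Broeck. \emph{Statistical Mechanics of Learning}. Cambridge University Press, 2001.
\bibitem{Fisher53} R.~A. Fisher. Dispersion on a sphere. \emph{Proc. Roy. Soc. London A}, 217:295--305, 1953.
\bibitem{Herbrich04} R.~Herbrich, T.~Graepel and R.~C. Williamson. The structure of version space. Technical Report MSR-TR-2004-63, Microsoft Research, 2004.
\bibitem{Kallenberg05} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{McAllester98} D.~A. McAllester. Some PAC-Bayesian theorems. In \emph{Conference on Computational Learning Theory}, 1998.
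\bibitem{Montanari08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19:385--403, 2008.
\bibitem{Panconesi97} A.~Panconesi and A.~Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds. \emph{SIAM J. Comput.}, 26:350--368, 1997.
\bibitem{Prekopa73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem{Rudelson09} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62:1707--1739, 2009.
\bibitem{Seidel93} R.~Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.
\bibitem{Seung92} H.~S. Seung, H.~Sompolinsky and N.~Tishby. Statistical mechanics of learning from examples. \emph{Phys. Rev. A}, 45:6056--6091, 1992.
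\bibitem{Shcherbina03} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.
\bibitem{Sidak67} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.
\bibitem{Theisen21} R.~Theisen, J.~M. Klusowski and M.~W. Mahoney. Good classifiers are abundant in the interpolating regime. In \emph{International Conference on Artificial Intelligence and Statistics}, 2021. arXiv:2006.12625.
\end{thebibliography}

\end{document}
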